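\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde{\Pi}}
\begin{document}

\begin{center}
{\Large\textbf{Coherent estimators of distortion risk premiums for heavy-tailed losses: optimal rates and a stable efficiency bound}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent A concave distortion premium is coherent, but its usual extreme value estimators are not, and its empirical estimator is slow. For distortions with aversion index $\rho>1$, we construct an estimator that extrapolates the tail and is coherent on every sample. It needs no estimate of the tail index. We prove that its rate is minimax among all convex estimators over a Hall class. This rate beats the empirical one by a power of $n$. It equals the unrestricted minimax rate for tail indices below $1/2$, and misses it by an explicit power for tail indices above $1/2$. In the second case the limit law is stable, and we prove that it is optimal among coherent estimators, with the exact constant.

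\section{\textbf{Introduction}}\label{sec1}

\noindent Insurers use concave distortion premiums largely because they are coherent \citep{ADEH}: larger losses cost more, and pooling never raises the total price. For a loss $X\geq0$ with cumulative distribution function (cdf) $F$, the premium of \cite{Wang} is
\[
\Pi(F)=\int_0^\infty\psi(1-F(z))\,dz=\int_0^1q(s)\,d\psi(s),\qquad q(s):=F^{\leftarrow}(1-s),
\]
where $\psi$ is concave and non-decreasing, $\psi(0)=0$ and $\psi(1)=1$. We assume that $\psi$ is regularly varying at zero with index $\theta=1/\rho\in(0,1)$. The main example is the proportional-hazards distortion $\psi(s)=s^{\theta}$.

The losses are heavy-tailed. Fix $\beta,L>0$ and let $\cF(\gamma)$ be the Hall class of cdf's on $[0,\infty)$ such that, for some $a\in[1/2,2]$,
\begin{equation}\label{hall}
|s^{\gamma}q(s)-a|\leq Ls^{\beta},\qquad 0<s<1 .
\end{equation}
It contains the Pareto law $P_\gamma$, for which $q(s)=s^{-\gamma}$. The tail index $\gamma$ is an unknown point of $\Gamma=[\gamma_-,\gamma_+]$, where
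\begin{equation}\label{range}
\max(0,\theta-1/2)<\gamma_-<\gamma_+<\theta,\qquad 1/2\notin\Gamma,
\end{equation}
and we put $\cF=\bigcup_{\gamma\in\Gamma}\cF(\gamma)$. In this range the premium is finite, but its empirical estimator is not $\sqrt n$-consistent. The case of most interest is that of infinite variance, $1/2<\gamma<1/\rho$.

Let $X_{1:n}\leq\dots\leq X_{n:n}$ be the order statistics of an independent sample from $F$, and let $c_{i,n}(\psi)=\psi(i/n)-\psi((i-1)/n)$. Following the treatment of the mean by \cite{Peng}, \cite{NM} estimate the proportional-hazards premium by
\begin{equation}\label{old}
(k/n)^{1/\rho}\frac{X_{n-k:n}}{1-\rho\widehat\gamma}+\sum_{i=k+1}^nc_{i,n}(\psi)X_{n-i+1:n},
\end{equation}
with Hill's estimator $\widehat\gamma$. To gain robustness, \cite{BK} use the t-Hill estimator in its place. Both versions converge faster than the empirical premium, and both lose the property for which the premium was chosen. They have a pole at $\rho\widehat\gamma=1$, so they are not even monotone in the losses.

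The price that is charged is the estimate, so it is natural to impose the axioms on the estimator. We call $T:\R^n\to\R$ \emph{coherent} if it is permutation invariant, non-decreasing, translation equivariant, positively homogeneous and subadditive. Such a $T$ is convex. \cite{ACJP} characterize these estimators as suprema of $L$-statistics with monotone weights, study their consistency, and observe that common parametric and semi-parametric estimators are not coherent. \cite{Kania} obtains exact moduli and error bounds on bounded supports. The conflict between coherence and qualitative robustness is described by \cite{CDS} and \cite{KPH}. Optimality without axioms is studied by \cite{HW} and \cite{Drees} for the tail index, and by \cite{BE} for expected shortfall. To our knowledge, it has not been determined whether a coherent estimator can extrapolate a heavy tail, or how accurate it can be.

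We answer both questions. For $\psi(s)=s^\theta$, each of the following worst-case mean absolute errors over $\cF$ has the order
\[
n^{-\kappa(\theta-\gamma_++\beta)/(\kappa+\beta)},\qquad
\kappa=\begin{cases}
\theta-\gamma_+&\text{for the empirical premium},\\
\min(1/2,1-\gamma_+)&\text{for the best coherent estimator},\\
1/2&\text{for the best estimator of any kind}.
\end{cases}
\]
So coherent extrapolation is possible. It costs nothing in rate when $\gamma_+<1/2$, and it costs a power of $n$ when $\gamma_+>1/2$. In the second case we also prove an efficiency theorem in the spirit of \cite{Hajek}, with a stable law in place of the normal one. One explicit construction attains both the coherent rate and the efficiency bound.

Section \ref{sec2} defines the estimator and Section \ref{sec3} states the main results. Section \ref{sec4} compares it with other estimators in accuracy and robustness. Section \ref{sec5} contains closing remarks, and Section \ref{sec6} the proofs.\medskip

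\noindent We always write $t=k/n$, where $k$ need not be an integer. The risk of $T$ is $R(T,F)=\E_F|T-\Pi(F)|$, and $R(T,\mathcal G)$ is its supremum over $F\in\mathcal G$. The positive constants $c,C,k_0,t_0$ do not depend on $n$ or $k$. In the statements they depend only on $\psi,\Gamma,\beta,L$.

\section{\textbf{Defining the estimator}}\label{sec2}

\noindent Let $e(u)=u^{-1}\int_0^uq(s)\,ds$ be the expected shortfall at level $u$, and let $\hat q,\hat e$ be the empirical versions of $q,e$. There is a probability measure $\mu$ on $(0,1]$ \citep{Kusuoka} with
\[
\psi(s)=\int\min(s/u,1)\,\mu(du),\qquad \Pi(F)=\int e\,d\mu .
\]
If $\psi'$ is the right derivative, the monotone density theorem gives
\begin{equation}\label{mass}
m(t):=\mu((0,t])=\psi(t)-t\psi'(t)\sim(1-\theta)\psi(t),\qquad t\downarrow0 .
\end{equation}
The empirical premium is $\Pi_n=\int\hat e\,d\mu=\sum_ic_{i,n}(\psi)X_{n-i+1:n}$. Its error comes from levels $u$ of order $1/n$. One can remove these levels by moving all the mass of $(0,t]$ to $t$, which is the tail floor of \cite{Kania}. Under (\ref{hall}), however, this creates a bias of order $\psi(t)t^{-\gamma}$, and the rate does not improve.

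\subsection{\textbf{Coherent extrapolation of a heavy tail}}

\noindent We move the mass of $(0,t]$ to two levels. Put $V_t(y)=m(te^{-y})/m(t)$ for $y\geq0$. For a trial index $g\in\Gamma$, let $\lambda=\lambda_{g,t}$ and $x=x_{g,t}$ solve
\begin{equation}\label{quad}
\lambda\int_0^xy^je^{gy}\,dy=\int_0^\infty y^je^{gy}V_t(y)\,dy,\qquad j=0,1 .
\end{equation}
By Proposition \ref{Pquad} below, the solution is unique, $0<\lambda<1$, and $x$ stays bounded as $t\to0$. Define the probability measure
\[
\mu_g=\mu|_{(t,1]}+m(t)\{(1-\lambda)\delta_t+\lambda\delta_{te^{-x}}\}.
\]
This is a quadrature rule of Gauss--Radau type, as in the Markov--Krein theory of \cite{KS}. It prices a Pareto tail of index $g$ exactly, and it underprices the Pareto tails of all other indices. The unknown index can therefore be removed by maximization. Our estimator is
\begin{align}
\tP_{n,k}&:=\sup_{g\in\Gamma}\int\hat e\,d\mu_g\label{est}\\
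&=\int_t^1\hat q\,d\psi+\psi(t)\hat e(t)+m(t)\sup_{g\in\Gamma}\lambda_{g,t}\{\hat e(te^{-x_{g,t}})-\hat e(t)\}.\notag
\end{align}
Each $\hat e(u)$ is coherent, and mixtures and suprema preserve coherence. Hence $\tP_{n,k}$ is coherent.

Let $(\lambda_g,x_g)$ solve (\ref{quad}) with $e^{-\theta y}$ in place of $V_t(y)$, that is,
\[
\frac{gx_g}{1-e^{-gx_g}}=\frac1{1-\rho g},\qquad
\lambda_g=\frac{\rho g}{(1-\rho g)(e^{gx_g}-1)} .
\]
These are the values used in (\ref{est}) for the proportional-hazards premium, and their limits as $t\to0$ in general. The efficiency constant will be
\begin{equation}\label{K}
K(\gamma):=1+(1-\theta)\lambda_\gamma(e^{x_\gamma}-1).
\end{equation}

\section{\textbf{Optimal rate and asymptotic distribution}}\label{sec3}

\noindent Put $\kappa(\gamma)=\min(1/2,1-\gamma)$. For $\kappa>0$, let $r_n(\kappa)$ be the value of $\psi(t)t^{\beta-\gamma_+}$ at $t=n^{-\kappa/(\kappa+\beta)}$.

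\begin{theorem}\label{Trate}
Let $\gamma\in\Gamma$ and $k_0\leq k\leq t_0n$. Then
\begin{equation}\label{upper}
R(\tP_{n,k},\cF(\gamma))\leq C\psi(t)t^{-\gamma}\big(t^\beta+k^{-\kappa(\gamma)}\big),
\end{equation}
and every convex function $T:\R^n\to\R$ satisfies
\begin{equation}\label{lower}
k^{\kappa(\gamma)}R(T,P_\gamma)+t^{-\beta}R(T,\cF(\gamma))\geq c\,\psi(t)t^{-\gamma}.
\end{equation}
Consequently, with $\kappa=\kappa(\gamma_+)$ and as $n\to\infty$,
\[
\inf_{T\ \mathrm{coherent}}R(T,\cF)\asymp\inf_{T\ \mathrm{convex}}R(T,\cF)\asymp r_n(\kappa),
\]
and $\tP_{n,k}$ attains this rate for $k=n^{\beta/(\kappa+\beta)}$.
\end{theorem}

\noindent Inequality (\ref{lower}) is a constrained risk inequality, in the sense of \cite{BL}. Take $k$ to be a large multiple of the optimal value. Then any convex estimator with $R(T,\cF)=O(r_n(\kappa))$ has risk of exact order $r_n(\kappa)$ even at $P_{\gamma_+}$, which satisfies (\ref{hall}) for every $\beta$. Thus no convex estimator adapts to $\beta$. This contrasts with unrestricted tail index estimation \citep{CK}.

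We turn to exact constants when the variance is infinite. Let $\gamma_->1/2$, fix $\gamma\in(\gamma_-,\gamma_+)$, and let $k\to\infty$ with $t\to0$. We use the peaks-over-threshold model: the tail beyond level $t$ is nearly generalized Pareto, and the rest of the law is left free. A sequence $(G_n)$ of cdf's on $[0,\infty)$ is called \emph{local} if its functions $q_n(s)=G_n^{\leftarrow}(1-s)$ satisfy $q_n(s)=O(s^{-\gamma})$ uniformly on $[t,1)$, and
\begin{equation}\label{local}
t^\gamma q_n(tv)=b_n+\big(a_n+o(k^{\gamma-1})\big)v^{-\gamma_n}\quad\text{uniformly in }0<v<1,
\end{equation}
where $b_n\to0$, $a_n\to1$ and $(\gamma_n-\gamma)\log k\to0$. The constant sequence $P_\gamma$ is local. So is any $F$ satisfying (\ref{hall}) with $a=1$, provided $k^{1-\gamma}t^\beta\to0$.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. It is classical that
\[
S_n:=n^{-\gamma}\sum_{i=1}^n\Big(U_i^{-\gamma}-\frac1{1-\gamma}\Big)\overset{d}{\to}S,
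\]
where $S$ is a centred stable variable of index $1/\gamma$, and that $(S_n)$ is bounded in $L^p$ for $p<1/\gamma$. Put $\sigma_n=\psi(t)n^\gamma/k$.

Since $S$ is skewed, we allow a recentring. For a continuous function $b$ on $\Gamma$, let $\tP^{\,b}_{n,k}$ be (\ref{est}) with $\lambda_{g,t}$ replaced by
\begin{equation}\label{shift}
\lambda_{g,t}+\frac{(1-g)\,b(g)\,k^{g-1}}{(1-\theta)(e^{gx_g}-1)} .
\end{equation}
For large $n$ this weight lies in $(0,1)$, so the estimator remains coherent. The choice $b=0$ gives $\tP_{n,k}$.

\begin{theorem}\label{Tlimit}
Under every local sequence $(G_n)$,
\[
\frac{\tP^{\,b}_{n,k}-\Pi(G_n)}{\sigma_n}\overset{d}{\to}K(\gamma)S+b(\gamma),
\]
and the left side is uniformly integrable.
\end{theorem}

\begin{theorem}\label{Teff}
Let $T_n$ be coherent estimators such that $(T_n-\Pi(G_n))/\sigma_n$ is tight under every local sequence $(G_n)$. Let $\varphi$ be convex and Lipschitz, with $\varphi(z)\to\infty$ as $|z|\to\infty$. Then
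\[
\liminf_{n\to\infty}\E_{P_\gamma}\,\varphi\Big(\frac{T_n-\Pi(P_\gamma)}{\sigma_n}\Big)\geq\min_{b\in\R}\E\,\varphi\big(K(\gamma)S+b\big).
\]
\end{theorem}

\noindent By Theorem \ref{Tlimit}, the bound is attained for every such $\varphi$. It holds at the single law $P_\gamma$, and tightness is the only regularity required. Taking $\varphi(z)=|z|$ gives the exact local minimax risk:
\[
\min_{(T_n)\ \mathrm{coherent}}\ \sup_{(G_n)\ \mathrm{local}}\ \limsup_{n\to\infty}\frac{R(T_n,G_n)}{\sigma_n}=K(\gamma)\,\E|S-\operatorname{median}(S)| .
\]

\section{\textbf{Comparative study}}\label{sec4}

\subsection{\textbf{Performance of competing estimators}}

\noindent The premium $\Pi$ is additive on comonotone risks. The coherent estimators with this property are single $L$-statistics \citep{ACJP}. Part (c) below shows that they are not good enough, so the supremum in (\ref{est}) is needed.

\begin{theorem}\label{Tcomp}
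As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $R(\Pi_n,\cF)\asymp\psi(1/n)n^{\gamma_+}$.
\item[(b)] The infimum of $R(T,\cF)$ over all estimators is of order $r_n(1/2)$.
\item[(c)] Let $\psi(s)=s^\theta$ and $\gamma_->1/2$. There is $\delta>0$ such that, for large $n$, every $T=\sum_jw_jX_{n-j+1:n}$ with deterministic weights $w_1\geq\dots\geq w_n\geq0$ satisfies $R(T,\cF)\geq n^\delta r_n(1-\gamma_+)$.
\end{enumerate}
\end{theorem}

\noindent Table \ref{tab} gives some exponents. Its first row uses the values of $\gamma$ and $\rho$ simulated by \cite{BK}.

\begin{table}[h]\centering
\begin{tabular}{ccccc}
$\gamma_+$&$\rho$&empirical&best coherent&unrestricted\\\hline\hline
$0.6$&$1.12$&$0.293$&$0.369$&$0.431$\\
$0.6$&$1.5$&$0.067$&$0.305$&$0.356$\\
$0.4$&$2$&$0.100$&$0.367$&$0.367$\\\hline\hline
\end{tabular}\medskip
\caption{Exponent of $1/n$ in the worst-case risk for the proportional-hazards premium, with $\beta=1$.}\label{tab}
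\end{table}

\subsection{\textbf{Robustness}}

\noindent A coherent estimator is at least the sample mean, so one outlier can make it arbitrarily large. Its sensitivity can still be reduced. The estimator $\tP_{n,k}$ gives each loss a weight of at most $C\psi(t)/k$. For $\psi(s)=s^\theta$, this is smaller than the top weight of $\Pi_n$ by a factor of order $k^{1-\theta}$. Formula (\ref{weights}) below shows that the order $\psi(t)/k$ cannot be improved under the hypothesis of Theorem \ref{Teff}.

If subadditivity is given up, the same rule gives a robust estimator. Construct $\nu_g$ from the measure $d\psi$ as $\mu_g$ was constructed from $\mu$, so with $\psi$ in place of $m$. Put $\Pi^\dagger_{n,k}=\sup_{g\in\Gamma}\int\hat q\,d\nu_g$. This estimator satisfies all the other axioms.

\begin{proposition}\label{Prob}
Let $\gamma\in\Gamma$, $F\in\cF(\gamma)$ and $k_0\leq k\leq t_0n$. Suppose that at most $N\leq ck$ observations are replaced by arbitrary values, which may depend on the sample. Then
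\[
\E|\Pi^\dagger_{n,k}-\Pi(F)|\leq C\psi(t)t^{-\gamma}\big(t^\beta+k^{-1/2}+N/k\big).
\]
\end{proposition}

\section{\textbf{Concluding notes}}\label{sec5}

\noindent The incoherence of (\ref{old}) is not a necessary cost of extrapolation. A maximum of mixtures of expected shortfalls extrapolates at the best rate available to any convex rule. When the variance is infinite it is also efficient among coherent rules, and the remaining loss in rate is due to subadditivity alone.

The exact constant concerns the model (\ref{local}), where the approximation bias is negligible. Over the Hall class we have determined the rate only. The gain over $\Pi_n$ is asymptotic, and it sets in slowly when $\rho$ is near $1$. The best exponent in Theorem \ref{Tcomp}(c) remains open.

\section{\textbf{Proofs}}\label{sec6}

\noindent We realize samples as $X_i=q(U_i)$ and write $U_{1:n}\leq\dots\leq U_{n:n}$. We use Potter's bounds \citep[Theorem 1.5.6]{BGT} in the following form: for each $\eta>0$, both $\psi(u)/\psi(t)$ and $m(u)/m(t)$ are at most $C_\eta\max\{(u/t)^{\theta-\eta},(u/t)^{\theta+\eta}\}$ for $0<u\leq1$ and small $t$. We start with two propositions.

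\begin{proposition}\label{Pquad}
For $t\leq t_0$ and $g\in\Gamma$, the system (\ref{quad}) has a unique solution with $x>0$, and $0<\lambda<1$. As $t\to0$ it converges to $(\lambda_g,x_g)$, uniformly in $g$. Moreover, for $\gamma,g\in\Gamma$,
\[
d_t(\gamma,g):=\int(u/t)^{-\gamma}\,(\mu-\mu_g)(du)\geq c\,\psi(t)(\gamma-g)^2,\qquad d_t(\gamma,\gamma)=0 .
\]
The same holds with $d\psi$ and $\nu_g$ in place of $\mu$ and $\mu_g$.
\end{proposition}

\begin{proof}
The ratio of the two equations prescribes the mean of the density proportional to $e^{gy}$ on $[0,x]$. This mean is continuous, strictly increasing in $x$, and lies in $[x/2,x]$. This determines $x$, and then $\lambda>0$. By (\ref{mass}) and Potter's bounds, $V_t(y)\to e^{-\theta y}$ and $V_t(y)\leq Ce^{-\theta'y}$ for some $\theta'>\gamma_+$. So the right sides of (\ref{quad}), and hence the solutions, converge uniformly in $g$.

Put $f=V_t-\lambda1_{[0,x]}$. By (\ref{quad}), $e^{gy}f(y)$ is orthogonal on $(0,\infty)$ to all affine functions. The function $f$ is non-increasing on $[0,x]$ and positive on $(x,\infty)$. It cannot be non-negative throughout $(0,x)$, by orthogonality to $1$. It cannot be non-positive throughout $(0,x)$, by orthogonality to $y-x$. Hence $\lambda<1$, and for some $y_0\in(0,x)$ we have $f(y)(y-y_0)(y-x)\geq0$ for all $y>0$. The same argument gives $\lambda_g<1$.

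Let $\ell$ be the affine function that agrees with $e^{(\gamma-g)y}$ at $y_0$ and $x$. By Fubini's theorem and orthogonality,
\[
\frac{d_t(\gamma,g)}{\gamma\,m(t)}=\int_0^\infty e^{\gamma y}f(y)\,dy=\int_0^\infty e^{gy}f(y)\{e^{(\gamma-g)y}-\ell(y)\}\,dy .
\]
The term in braces equals $\frac12(\gamma-g)^2e^{(\gamma-g)\xi}(y-y_0)(y-x)$ for some $\xi\in[0,\max(x,y)]$. So the integrand is non-negative, and it vanishes when $g=\gamma$. The interval $[x+1,x+2]$ contributes at least $\frac12(\gamma-g)^2e^{-x-2}V_t(x+2)\geq c(\gamma-g)^2$. The proof for $d\psi$ is identical.
\end{proof}

\noindent We record two consequences. First, all the $\mu_g$ and $\nu_g$ are carried by $[u_0,1]$, where $u_0=ct$, and uniformly in $g$
\begin{equation}\label{Lambda}
\Lambda_g:=\int\frac{\mu_g(du)}u=\psi'(t)+\frac{m(t)}t(1-\lambda+\lambda e^x)=(K(g)+o(1))\frac{\psi(t)}t .
\end{equation}
Second, suppose that $|q(tv)-B-Av^{-\gamma}|\leq\eta v^{-\gamma}$ on $(0,1)$, with $\gamma\in\Gamma$. Then $|e(tv)-B-Av^{-\gamma}/(1-\gamma)|\leq C\eta v^{-\gamma}$ on $(0,1]$. The measure $\mu-\mu_g$ is carried by $(0,t]$ and has total mass zero. Hence, uniformly in $g$,
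\begin{equation}\label{bias}
\int e\,d\mu_g-\Pi(F)=-\frac{A\,d_t(\gamma,g)}{1-\gamma}+O(\eta\psi(t)).
\end{equation}

\begin{proposition}\label{Pdouble}
Let $\bX$ be a sample from $P_\gamma$, and let $\bX^*$ be obtained by doubling its largest coordinate. Then $\Prob(\bX^*\in B)\leq2^{1/\gamma}\Prob(\bX\in B)$ for every Borel set $B$.
\end{proposition}

\begin{proof}
Condition on the position of the maximum and on the other coordinates. Then $X_{n:n}/X_{n-1:n}$ has law $P_\gamma$. Twice this variable has density $2^{1/\gamma}1_{(2,\infty)}$ with respect to $P_\gamma$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{Trate}}}

\noindent\textbf{Step 1: the upper bound.} For $F\in\cF(\gamma)$, apply (\ref{bias}) with $B=0$, $A=at^{-\gamma}$ and $\eta=Lt^{\beta-\gamma}$. Since $\min_gd_t(\gamma,g)=0$,
\[
\Big|\sup_g\int e\,d\mu_g-\Pi(F)\Big|\leq C\psi(t)t^{\beta-\gamma}.
\]
Let $p(z)=1-F(z)$, let $\hat p$ be its empirical version, and put $\omega(s)=\psi(s\vee t)/(s\vee t)$. The concave distortion $\psi_g(s)=\int\min(s/u,1)\,\mu_g(du)$ equals $\psi$ on $[t,1]$ and satisfies $\psi_g(s)\leq\Lambda_gs$. Therefore
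\[
|\psi_g(s')-\psi_g(s)|\leq|s'-s|\,\psi_g(s)/s\leq C|s'-s|\,\omega(s),
\]
and so $\sup_g|\int(\hat e-e)\,d\mu_g|\leq C\int_0^\infty|\hat p-p|\,\omega(p)\,dz$.

We have $\E|\hat p-p|\leq\min(2p,\sqrt{p/n})$. The set $\{z\geq0:u/2<p(z)\leq u\}$ has length at most $q(u/2)\leq Cu^{-\gamma}$. Summing over $u=1,\frac12,\frac14,\dots$ gives
\begin{equation}\label{dyadic}
\E\int_0^\infty|\hat p-p|\,\omega(p)\,dz\leq C\sum_uu^{-\gamma}\min\big(u,\sqrt{u/n}\big)\,\omega(u).
\end{equation}
The terms with $u>t$ sum to at most $C\psi(t)t^{-\gamma}k^{-1/2}$, by Potter's bounds and $\theta<\gamma_-+1/2$. For $u\leq t$ we have $\omega(u)=\psi(t)/t$. The remaining factors then sum to at most $Cn^{\gamma-1}$ if $\gamma>1/2$, and to at most $Ct^{1/2-\gamma}n^{-1/2}$ if $\gamma<1/2$. In both cases the total is at most $C\psi(t)t^{-\gamma}k^{-\kappa(\gamma)}$. This proves (\ref{upper}).\medskip

\noindent\textbf{Step 2: a family of alternatives.} Fix a smooth $h\not\equiv0$ with $0\leq h\leq1$ and support in $[1,2]$. Put
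\[
q_\eps(s)=s^{-\gamma}-\eps t^{-\gamma}h(s/t),\qquad0\leq\eps\leq\eps_1:=c_1t^\beta .
\]
For small $c_1$, the function $q_\eps$ is strictly decreasing and defines $F_\eps\in\cF(\gamma)$, with $F_0=P_\gamma$. Moreover $\Pi(F_\eps)=\Pi(F_0)-\eps\Delta$, where
\[
\Delta=t^{-\gamma}\int h(s/t)\,d\psi(s)\geq c\,\psi(t)t^{-\gamma}.
\]
Let $\bX^\eps=(q_\eps(U_i))_{i\leq n}$. We claim that, for a small constant $c_2$,
\begin{equation}\label{test}
\Prob(T(\bX^\eps)\geq z)\geq\Prob(T(\bX^0)\geq z)-1/4\quad\text{for all }z
\end{equation}
in each of two cases: (i) $T$ is arbitrary and $\eps\leq c_2k^{-1/2}$; (ii) $T$ is convex and permutation invariant, and $\eps\leq c_2k^{\gamma-1}$.

In case (i), $dF_\eps/dF_0$ is $1+O(\eps)$ on an interval of probability $t$, and equals $1$ elsewhere. The chi-square divergence between the samples is at most $\exp(Ck\eps^2)-1$, which gives (\ref{test}).

In case (ii), put $D=\sum_i(X^0_i-X^\eps_i)$. Its terms are non-negative, and $\E D\leq\eps kt^{-\gamma}\leq c_2n^\gamma$. Let $\bX'$ be $\bX^\eps$ with $D$ added to its largest coordinate. For every $j$, the sum of the $j$ largest coordinates of $\bX'$ is at least that of $\bX^0$, with equality for $j=n$. By the Hardy--Littlewood--P\'olya and Birkhoff theorems, $\bX^0$ is a convex combination of permutations of $\bX'$. Hence $T(\bX')\geq T(\bX^0)$.

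It remains to compare the laws of $\bX'$ and $\bX^\eps$. Condition on the position of $U_{1:n}$ and on the other $U_i$. On $\{U_{2:n}\leq t\}$ this fixes $D$, and the maximum of $\bX^\eps$ is Pareto on $(M,\infty)$ with $M=U_{2:n}^{-\gamma}$. Its density is decreasing and at most $1/(\gamma M)$. A shift by $D$ thus changes its law by at most $\min(1,D/(\gamma M))\leq\sqrt{D/(\gamma M)}$ in total variation. By the Cauchy--Schwarz inequality, the distance between the two laws is at most
\[
\Prob(U_{2:n}>t)+\big(\E D\cdot\E U_{2:n}^\gamma/\gamma\big)^{1/2}\leq2/k+(2c_2/\gamma)^{1/2}\leq1/4 .
\]
This proves (\ref{test}).\medskip

\noindent\textbf{Step 3: the lower bound.} Take $z=\Pi(F_0)-\eps\Delta/2$ in (\ref{test}). Markov's inequality gives
\begin{equation}\label{two}
R(T,F_0)+\E\big(T(\bX^\eps)-\Pi(F_\eps)\big)_+\geq3\eps\Delta/8 .
\end{equation}
Let $T$ be convex. Averaging over permutations preserves convexity and increases no risk, so we may assume that $T$ is permutation invariant. Then (\ref{two}) holds for $\eps=\min(\eps_1,c_2k^{-\kappa(\gamma)})$. If $\eps=\eps_1$, it gives (\ref{lower}) at once. Otherwise put $\eta=\eps/\eps_1$. We have $\bX^\eps=(1-\eta)\bX^0+\eta\bX^{\eps_1}$, and $\Pi(F_\eps)$ is affine in $\eps$. By convexity, the expectation in (\ref{two}) is at most $R(T,F_0)+\eta R(T,F_{\eps_1})$. Hence
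\[
2R(T,F_0)/\eps+R(T,F_{\eps_1})/\eps_1\geq3\Delta/8,
\]
which again gives (\ref{lower}).

Finally, the right side of (\ref{upper}) increases with $\gamma$. The last assertion follows by taking $\gamma=\gamma_+$ and $t^\beta=k^{-\kappa}$ in both inequalities.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{Tlimit}}}

\noindent Write $q=q_n$, and let $\bar X$ be the sample mean. For $u\geq u_0$,
\[
|u(\hat e-e)(u)-(\bar X-\E X)|\leq Q_n:=\int_{u_0}^1|\hat q-q|\,ds=\int_0^\infty|\hat p\vee u_0-p\vee u_0|\,dz .
\]
By the dyadic argument used for (\ref{dyadic}), the region $p>u_0/2$ contributes at most $Cn^{-1/2}t^{1/2-\gamma}$ to $\E Q_n$. For $p\leq u_0/2$,
\begin{equation}\label{far}
\E(\hat p-u_0)_+\leq\frac{\E(\hat p-p)^2}{4(u_0-p)}\leq\frac p{2nu_0},
\end{equation}
and the integral of $p$ over this region is at most $\int_0^{u_0}q\leq Ct^{1-\gamma}$. Thus
\[
n^{1-\gamma}\E Q_n\leq C(k^{1/2-\gamma}+k^{-\gamma})\to0 .
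\]

Put $\delta(s)=q(s)-s^{-\gamma}$. By locality, $\delta(s)$ is $o(s^{-\gamma})$ uniformly on $[1/n,t)$ and $O(s^{-\gamma})$ on $[t,1)$. On $(0,1/n)$ we have $q(s)=(1+o(1))n^\gamma(ns)^{-\gamma_n}$ uniformly. Hence
\[
\E|n^{1-\gamma}(\bar X-\E X)-S_n|\leq2n^{1-\gamma}\int_0^{1/n}|\delta|+n^{1/2-\gamma}\Big(\int_{1/n}^1\delta^2\Big)^{1/2}\to0 .
\]
Let $\mu^b_g$ be the measure with the weight (\ref{shift}). It also satisfies (\ref{Lambda}). Therefore
\begin{equation}\label{noise}
\E\sup_g\Big|\sigma_n^{-1}\int(\hat e-e)\,d\mu_g^b-K(g)S_n\Big|\to0 .
\end{equation}

Now consider $B_n(g)=\sigma_n^{-1}\{\int e\,d\mu_g^b-\Pi(G_n)\}$. Note that $\sigma_n=\psi(t)t^{-\gamma}k^{\gamma-1}$. Apply (\ref{bias}) with index $\gamma_n$, and add the effect of (\ref{shift}). Uniformly in $g$, this gives
\[
B_n(g)=-D_n(g)+k^{g-\gamma}\Big\{b(g)\frac{(1-g)(e^{\gamma x_g}-1)}{(1-\gamma)(e^{gx_g}-1)}+o(1)\Big\}+o(1),
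\]
where $D_n(\gamma_n)=0$ and $D_n(g)\geq ck^{1-\gamma}(g-\gamma_n)^2$. If $|g-\gamma_n|\leq(\log k)^{-2}$, the middle term is $b(\gamma)+o(1)$, and $K(g)=K(\gamma)+o(1)$. For the other $g$,
\[
B_n(g)\leq-ck^{1-\gamma}(\log k)^{-4}+Ck^{\gamma_+-\gamma}\to-\infty .
\]
With (\ref{noise}), the normalized error is therefore $K(\gamma)S_n+b(\gamma)+o_p(1)$. Its modulus is at most $C(1+|S_n|)$ plus a term that tends to zero in $L^1$. This gives uniform integrability.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{Teff}}}

\noindent Write $K=K(\gamma)$, $x=x_\gamma$ and $\lambda=\lambda_\gamma$. We show first that $T_n$ must give each of the largest losses a weight of at least $(K-o_p(1))\psi(t)/k$. We then show that the resulting noise cannot be cancelled.\medskip

\noindent\textbf{Step 1: a least favourable direction.} By Rolle's theorem, a non-trivial combination of $1,e^{\gamma y},ye^{\gamma y}$ has at most two real zeros, counted with multiplicity. If $e^y$ is added to the list, there are at most three. So there is a unique function $P(y)=A_0+(A_1+A_2y)e^{\gamma y}$ with $P(0)=1$ and $P(x)=P'(x)=e^x$. The difference $e^y-P(y)$ has a simple zero at $0$, a double zero at $x$ and no other zero, and it is positive for large $y$. Thus $P(y)\leq e^y$ for $y\geq0$.

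On $(0,1]$ put $H(v)=vP(\log(1/v))$. Then $H(0+)=0$ and $H\leq1=H(1)$. Its derivative has the form
\[
h(v)=B_0+(B_1+B_2\log(1/v))v^{-\gamma},\qquad h(1)\geq0 .
\]
Fix $\eta\in(0,1)$. Extend $h$ linearly from $h(1)$ to $0$ on $[1,1+\eta]$, and by zero afterwards. Then $H(v):=\int_0^vh\leq1+\eta h(1)$ for all $v>0$. Integration by parts gives
\begin{align*}
\Phi:=\theta\int_0^\infty h(v)v^{\theta-1}dv&\geq\theta+\theta(1-\theta)\int_0^1H(v)v^{\theta-2}dv\\
&=1+(1-\theta)\int_0^\infty P'(y)e^{-\theta y}dy=K .
\end{align*}
For the last equality, $P'$ is a combination of $e^{\gamma y}$ and $ye^{\gamma y}$. By (\ref{quad}), the last integral is therefore $\lambda\int_0^xP'=\lambda(e^x-1)$.

Let $\eps=k^{(\gamma-1)/2}$. Define $h_n=h$ on $[1,\infty)$, and define $h_n$ on $(0,1]$ by
\[
v^{-\gamma}-\eps h_n(v)=-\eps B_0+(1-\eps B_1)v^{-\gamma+\eps B_2}.
\]
The two definitions agree at $v=1$. We have $h_n\to h$ pointwise, and $|h_n(v)|\leq Cv^{-\gamma'}$ for a fixed $\gamma'\in(\gamma,\theta)$ and large $n$. For large $n$, the function $q_n(s)=s^{-\gamma}-\eps t^{-\gamma}h_n(s/t)$ is positive and decreasing. It defines a local sequence $(G_n)$. By Potter's bounds and dominated convergence,
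\begin{equation}\label{gapPi}
\Pi(P_\gamma)-\Pi(G_n)=\eps t^{-\gamma}\psi(t)(\Phi+o(1)).
\end{equation}

\noindent\textbf{Step 2: the weights of the largest losses.} Let $\bX=(U_i^{-\gamma})_{i\leq n}$ and $\bX'=(q_n(U_i))_{i\leq n}$. The convex function $T_n$ is almost surely differentiable at $\bX$. Let $w_j$ be its partial derivative in the $j$th largest coordinate, and put $W_j=kw_j/\psi(t)$. Convexity, permutation invariance and monotonicity give $W_1\geq\dots\geq W_n\geq0$.

With $\bX^*$ as in Proposition \ref{Pdouble}, convexity gives
\[
W_1X_{n:n}/n^\gamma\leq(T_n(\bX^*)-T_n(\bX))/\sigma_n .
\]
The right side is tight by that proposition and the hypothesis. Hence $W_1=O_p(1)$.

Put $z_j=k^{-1}h_n(U_{j:n}/t)$. By convexity again,
\begin{equation}\label{sumW}
\sum_{j=1}^nW_jz_j\geq\frac{T_n(\bX)-T_n(\bX')}{\eps t^{-\gamma}\psi(t)}=\Phi+o_p(1).
\end{equation}
The equality uses (\ref{gapPi}), tightness under $P_\gamma$ and $(G_n)$, and $k^{\gamma-1}/\eps\to0$.

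Next, $k^{-1}\sum_ih_n(U_i/t)1\{U_i\leq tv\}\to H(v)$ in probability, uniformly in $v$. Indeed, replacing $h_n$ by a bounded truncation $\bar h$ of $h$ changes this process by a supremum whose mean is at most $\int|h_n-\bar h|$. For the positive and negative parts of $\bar h$, convergence at each $v$ follows from Chebyshev's inequality, and monotonicity makes it uniform. Consequently $\max_i\sum_{j\leq i}z_j\leq1+\eta h(1)+o_p(1)$.

Fix $J\geq1$. We have $\sum_{j<J}|z_j|=O_p(k^{\gamma'-1})=o_p(1)$. Summation by parts over $j\geq J$ then gives
\[
\sum_{j=1}^nW_jz_j\leq W_J(1+\eta h(1))+o_p(1).
\]
Compare this with (\ref{sumW}). Since $\Phi\geq K$ and $\eta$ is arbitrary,
\begin{equation}\label{weights}
\Prob(W_J\geq K')\to1\qquad\text{for every }J\geq1\text{ and }0<K'<K .
\end{equation}

\noindent\textbf{Step 3: the noise cannot be cancelled.} Fix $J$ and $K'$, and let $\Omega_n=\{W_J<K'\}$. Let $\mathcal A$ be generated by the set of positions of the $J$ largest losses and by the values of all other losses. Given $\mathcal A$, the $J$ largest losses, in order of position, are $X_{n-J:n}Y_1,\dots,X_{n-J:n}Y_J$, where the $Y_i$ are independent with law $P_\gamma$. Put
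\[
Z=\frac{T_n(\bX)-\Pi(P_\gamma)}{\sigma_n},\qquad\alpha=\frac{X_{n-J:n}}{n^\gamma},\qquad\xi=K'\alpha\sum_{i=1}^J(Y_i-\E Y_i).
\]
Let $b_*$ be the smallest minimizer of $b\mapsto\E[\varphi(\xi+b)\mid\mathcal A]$, and put $\chi=\varphi'(\xi+b_*)$, using the right derivative. The conditional law of $\xi$ is continuous, so $\E[\chi\mid\mathcal A]=0$. Also $\chi$ is bounded and non-decreasing in each $Y_i$. With $f=Z-\xi-b_*$, convexity of $\varphi$ gives
\begin{equation}\label{tangent}
\varphi(Z)\geq\varphi(\xi+b_*)+\chi f .
\end{equation}
Given $\mathcal A$, the function $f$ is Lipschitz in $(Y_1,\dots,Y_J)$. Each $\partial Z/\partial Y_i$ equals $\alpha W_j$ for some $j\leq J$. Hence $\partial_if\geq-K'\alpha1_{\Omega_n}$ almost everywhere.

We now use the proof of the correlation inequality of \cite{Harris}, keeping a remainder. Write $\chi=\sum_i\chi_i$, where
\[
\chi_i=\E[\chi\mid\mathcal A,Y_1,\dots,Y_i]-\E[\chi\mid\mathcal A,Y_1,\dots,Y_{i-1}].
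\]
Let $\E_i$ denote integration in $Y_i$ alone. The variable $\chi_i$ is bounded and non-decreasing in $Y_i$, and $\E_i\chi_i=0$. Therefore
\[
\E_i[\chi_if]=\int_1^\infty\partial_if\big|_{Y_i=y}\;\E_i[\chi_i1\{Y_i>y\}]\,dy,\qquad0\leq\E_i[\chi_i1\{Y_i>y\}]\leq Cy^{-1/\gamma}.
\]
Since $y^{-1/\gamma}$ is $\gamma y$ times the density of $Y_i$, we obtain
\[
\E[\chi f]\geq-C\sum_{i=1}^J\E[\alpha Y_i1_{\Omega_n}]\geq-CJ\,\E[n^{-\gamma}X_{n:n}1_{\Omega_n}]\to0 .
\]
The limit follows from (\ref{weights}), because $n^{-\gamma}X_{n:n}$ is bounded in $L^p$ for $1<p<1/\gamma$.

Finally, given $\mathcal A$, the variable $\xi$ is distributed as $K'\alpha J^\gamma$ times an independent copy of $S_J$. Let $d_W$ be the Wasserstein distance of order one. Since $\varphi$ is Lipschitz,
\[
\E\varphi(\xi+b_*)\geq\min_b\E\varphi(K'S+b)-C\{\E|\alpha J^\gamma-1|\;\E|S_J|+d_W(S_J,S)\},
\]
with $C$ independent of $J$. As $n\to\infty$, $\E|\alpha J^\gamma-1|$ tends to $\E|(E_{J+1}/J)^{-\gamma}-1|$, where $E_{J+1}$ is a sum of $J+1$ independent standard exponentials. This limit tends to zero as $J\to\infty$. So does $d_W(S_J,S)$, by uniform integrability. Take expectations in (\ref{tangent}), and let $n\to\infty$, then $J\to\infty$, then $K'\uparrow K$.\hfill$\square$

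\subsection{\textbf{Proof of Proposition \ref{Prob}}}

\noindent Let $\check q,\check p$ be the empirical functions of the modified sample. By Proposition \ref{Pquad},
\[
\sup_g\int_{(0,t]}au^{-\gamma}\,\nu_g(du)=\int_0^tau^{-\gamma}\,d\psi(u)=\int_0^tq\,d\psi+O(\psi(t)t^{\beta-\gamma}).
\]
So it suffices to bound the means of
\[
I_1=\psi(t)\sup_{u_0\leq u\leq t}|\check q(u)-au^{-\gamma}|,\qquad I_2=\int_t^1|\check q-q|\,d\psi .
\]

The value $\check q(u)$ lies between the two values $q(U_{j:n})$ with $j=\lfloor nu\rfloor+1\pm N$. If $N/k$ is small enough, all these indices lie in an interval $[j_0,j_1]$ with $j_0\asymp j_1\asymp k$. The variables $M_j=(n+1)U_{j:n}/j$ form a reverse martingale with mean $1$ and variances at most $1/j$. Doob's inequality gives $\E\max_{j\geq j_0}(M_j-1)^2\leq C/k$. By (\ref{hall}), for $j_0\leq j\leq j_1$,
\[
\big|q(U_{j:n})-a(j/(n+1))^{-\gamma}\big|\leq CU_{j_0:n}^{-\gamma}\big(|M_j-1|+U_{j_1:n}^\beta\big).
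\]
The $L^2$ norms of $U_{j_0:n}^{-\gamma}$ and $U_{j_1:n}^\beta$ are $O(t^{-\gamma})$ and $O(t^\beta)$. Also $|(j/(n+1))^{-\gamma}-u^{-\gamma}|\leq Ct^{-\gamma}(N+1)/k$ for the two indices attached to $u$. The Cauchy--Schwarz inequality gives the required bound for $\E I_1$.

Next, $I_2=\int_0^\infty|\psi(\check p\vee t)-\psi(p\vee t)|\,dz$, and $|\check p-\hat p|\leq N/n\leq t/4$. Where $p>t/2$, the integrand is at most $\omega(p)(|\hat p-p|+N/n)$. As in (\ref{dyadic}), this region contributes at most $C\psi(t)t^{-\gamma}(k^{-1/2}+N/k)$ to the mean. Where $p\leq t/2$, the integrand is at most $\omega(t)(\hat p-3t/4)_+$. As in (\ref{far}), this region contributes at most $C\psi(t)t^{-\gamma}/k$.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{Tcomp}}}

\noindent Write $\gamma=\gamma_+$. For an $L$-statistic $T$ with top weight $w_1\geq0$, we have $T(\bX^*)-T(\bX)=w_1X_{n:n}$. Proposition \ref{Pdouble} gives
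\begin{equation}\label{top}
R(T,P_\gamma)\geq c\,w_1n^\gamma .
\end{equation}
This is the lower bound in (a). The upper bound follows from (\ref{dyadic}) with $\omega(s)=\psi(s)/s$, using (\ref{range}). In (b), take $t^\beta=k^{-1/2}$. The upper bound is Proposition \ref{Prob} with $N=0$. The lower bound is (\ref{two}) in case (i).

For (c), take $t^\beta=k^{\gamma-1}$ and $r=r_n(1-\gamma)=t^{\theta-\gamma+\beta}=t^{\theta-1}n^{\gamma-1}$. Suppose that (c) fails. Then along a subsequence there are such $L$-statistics with $R(T,\cF)\leq n^{o(1)}r$. Write $T=\int_0^1\hat q\,w\,ds$, where $w=nw_j$ on $((j-1)/n,j/n]$. By (\ref{top}), $0\leq w\leq n^{o(1)}t^{\theta-1}$. The bound (\ref{dyadic}) with $\omega=1$ gives $\E\int|\hat q-q|\leq Cn^{\gamma-1}$ on $\cF$. Hence
\begin{equation}\label{Lbias}
\sup_{F\in\cF}\Big|\int_0^1q\,(w-\psi')\,ds\Big|\leq n^{o(1)}r .
\end{equation}

Consider the function
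\[
f(z)=t^{z-\theta}\Big(\int_0^1s^{-z}w(s)\,ds-\frac\theta{\theta-z}\Big)
\]
on the strip $\gamma-\beta\leq\operatorname{Re}z\leq(1+\theta)/2$. It is meromorphic, with one simple pole at $\theta$, of residue $\theta$. Apply (\ref{Lbias}) to Pareto laws. On the real segment $I=\Gamma\cap[\gamma-\beta/2,\gamma]$ this gives $|f|\leq n^{o(1)}t^{\beta/2}$.

To bound $f$ on the whole strip, fix a smooth $\zeta$ with $0\leq\zeta\leq1$, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Put $\pi_z(s)=\zeta(s/t)(s/t)^{-z}t^{\beta-\gamma}$. Then
\begin{align*}
f(z)={}&\frac1r\int_0^1\pi_z\,(w-\psi')\,ds+t^{1-\theta}\int_0^2(1-\zeta(v))v^{-z}w(tv)\,dv\\
&-\frac\theta{\theta-z}-\theta\int_1^2(1-\zeta(v))v^{\theta-1-z}\,dv .
\end{align*}
This identity is immediate for $\operatorname{Re}z<\theta$, and it extends by analytic continuation. The second term is at most $n^{o(1)}$ in modulus, and the last is bounded. For the first term, note that $|\pi_z(s)|\leq s^{\beta-\gamma}$ and $|\pi_z'(s)|\leq C(1+|z|)s^{\beta-\gamma-1}$. For small $c$, the function $s^{-\gamma}+c\operatorname{Re}\pi_z(s)/(1+|z|)$ is therefore positive and decreasing, and it defines a member of $\cF(\gamma)$. The same holds for the imaginary part. By (\ref{Lbias}), the first term is at most $n^{o(1)}(1+|z|)$ in modulus.

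The analytic function $\Psi(z)=(z-\theta)e^{z^2}f(z)$ is thus bounded by $n^{o(1)}$ on the strip and by $n^{o(1)}t^{\beta/2}$ on $I$. Let $\tau>0$ be the harmonic measure of $I$, seen from $\theta$, in the strip slit along $I$. It does not depend on $n$. The two-constants theorem \citep[Section 4.3]{Ransford} gives
\[
\theta e^{\theta^2}=|\Psi(\theta)|\leq\Big(\sup_I|\Psi|\Big)^{\tau}\big(\sup|\Psi|\big)^{1-\tau}\leq n^{o(1)}t^{\tau\beta/2}\to0 .
\]
This contradiction proves (c).\hfill$\square$

\end{document}
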